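# Naive Penalized Spline Estimators of Derivatives Match the Oracle Exactly When $r\le\min(m,\,q-2m)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A naive estimator of the $r$th derivative differentiates a penalized spline that was tuned for the regression function. We compare it, one function at a time, with the oracle that tunes the same spline for the derivative. Take splines of order $q\ge 2m$ with a penalty on the $m$th derivative, and let generalized cross-validation choose both the number of knots and the smoothing parameter. The naive risk is then within a constant factor of the oracle risk, for every function and every regular design, if and only if $r\le\min(m,q-2m)$. For $r\le m$ we also find the exact order of the worst risk ratio, both when the knots are tuned and when many knots are fixed in advance.

## 1. Introduction

Suppose that we observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
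at design points in $[0,1]$, and that the target is a derivative $f^{(r)}$, such as the velocity or acceleration of a growth curve. The usual practice is to fit a spline to $f$, choose the amount of smoothing by generalized cross-validation (GCV; Craven and Wahba, 1979), and differentiate the fit. Antwi Boasiako and Staudenmayer (2022) call such estimators *naive*. The alternative is a criterion built for the derivative loss (Cavalier et al., 2002; Charnigo et al., 2011).

Most support for naive estimators comes from rates over smoothness classes. Zhou and Wolfe (2000) showed that one growth rate for the knots of a regression spline gives the rates of Stone (1982) for $f$ and its derivatives. Antwi Boasiako and Staudenmayer (2022) gave a counterpart for penalized splines, whose rates for $f$ are in Xiao (2019) and Huang and Su (2021). Liu and Li (2023) and Hou and Li (2026) study derivative rates for kernel ridge regression.

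Such rates do not say how much is lost at a given $f$ by tuning for the wrong target, and the numerical evidence is mixed. Comte and Marie (2021) observed that the best dimensions of a projection estimator for $f$ and for $f'$ nearly coincide. Antwi Boasiako and Staudenmayer (2022) simulated an oracle that knows the true derivative. They found a gap that widens with $r$, which they discuss as a finite sample effect.

The closest theory comes from inverse problems. Wahba and Wang (1990) identified classes of signals for which the best Tikhonov parameter does or does not change order with the loss. Lukas (1993) studied the minimizer of the expected GCV score under stronger norms. Their work shows that tuning for prediction can be suboptimal for very smooth signals. Li and Werner (2020) bounded the strong risk of a prediction-tuned estimator by a function of the oracle *prediction* risk, and noted that this is not an oracle inequality in the strict sense. Blanchard et al. (2018) transferred weak-norm bounds to strong-norm oracle inequalities for early stopping, under restrictions on the signal. These analyses concern one-parameter spectral methods, where both losses are diagonal in a common basis. Penalized splines have two tuning parameters, their spaces are not nested, and they have no such basis in general.

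We ask when the naive penalized spline is as good as the derivative oracle, up to a constant, for *every* $f$. The answer is a sharp condition on the orders of the spline, the penalty and the derivative. When it holds, we obtain an oracle inequality for the derivative risk with no remainder term and no assumption on $f$ beyond $f^{(r)}\in L_2$. When it fails, the ratio can grow as a power of $n$. To our knowledge the inequality, the threshold and the exact worst-case ratio are new.

Section 2 defines the estimators and Section 3 states the results. Section 4 works out the second-order penalty, and Section 5 concludes. All proofs are in the appendix.

## 2. Penalized Splines, the Naive Estimator & the Oracle

### 2.1 Splines

Let $\mathcal S_K$ be the space of functions in $C^{q-2}[0,1]$ that are polynomials of degree less than $q$ on each interval $[(j-1)/K,\,j/K]$. Its dimension is $K+q-1$. Cubic splines have order $q=4$. Note that $\mathcal S_K\subset\mathcal S_{K'}$ when $K$ divides $K'$.

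### 2.2 The Naive Estimator & the Oracle

For $\theta=(K,\lambda)$, the penalized spline $\hat f_\theta$ of O'Sullivan (1986), or O-spline, minimizes
$$\frac1n\sum_{i=1}^n\{y_i-s(x_i)\}^2+\lambda\int_0^1\{s^{(m)}(x)\}^2dx$$
over $s\in\mathcal S_K$. We write $A_\theta z$ for the spline fitted to a data vector $z$, and also write $A_\theta$ for the $n\times n$ hat matrix. We consider two search sets:

- the *joint search* $\Theta=\{1,\dots,K_n\}\times[0,1]$, which also tunes the knots, as in Ruppert (2002);
- the *fixed-knot search* $\Theta=\{K_n\}\times[0,1]$.

Let $\hat\theta$ be a measurable minimizer over $\Theta$ of
$$\mathrm{GCV}(\theta)=\frac{n^{-1}\sum_i\{y_i-\hat f_\theta(x_i)\}^2}{(1-\operatorname{tr}A_\theta/n)^2}.$$
The naive estimator is $\hat f_{\hat\theta}^{(r)}$. The oracle risk and the ratio of the naive risk to it are
$$R_n^*(f)=\min_{\theta\in\Theta}\mathbb E\|\hat f_\theta^{(r)}-f^{(r)}\|_{L_2}^2,\qquad \Gamma_n(f)=\frac{\mathbb E\|\hat f_{\hat\theta}^{(r)}-f^{(r)}\|_{L_2}^2}{R_n^*(f)}.$$

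## 3. Main Results

### 3.1 Notation

Let $\|v\|$ be the $L_2[0,1]$ norm, $|v|_j=\|v^{(j)}\|$, and $H^j$ the Sobolev space of order $j$. Let $\Pi_j$ be the polynomials of degree less than $j$. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, and $a_n\asymp b_n$ if the reverse also holds. Unless stated otherwise, $C$ depends only on $q,m,r$, the design and the error distribution.

### 3.2 Assumptions

1. The errors are independent, identically distributed and sub-Gaussian, with mean zero and unknown variance $\sigma^2>0$.
2. The design is deterministic. Its empirical distribution function satisfies $\sup_x|Q_n(x)-Q(x)|=O(1/n)$, where $Q$ has a positive density $\rho\in C^q[0,1]$.
3. $n^{1/2}\le K_n=o(n)$.
4. $m\ge1$, $q\ge2m$ and $1\le r\le q-2$.

Assumption 2 covers equally spaced points and quantiles of a smooth positive density. In Assumption 4, $2m$ is the order of the smoothing spline with the same penalty.

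**Theorem 1.** *Let Assumptions 1–4 hold with $r\le m$. Put $p=\min(q,2m+r)$ for the joint search, $p=2m$ for the fixed-knot search, and*
$$\gamma=(2r+1)\left(\frac1{2p+1}-\frac1{4m+2r+1}\right).$$

*(a) For every $L>0$, with constants that may depend on $L$,*
$$\sup_{f\in H^r,\ |f|_r\le L}\Gamma_n(f)\asymp n^\gamma .$$

*(b) For the joint search with $q\ge2m+r$, there is a constant $C$, free of $L$, such that*
$$\mathbb E\|\hat f_{\hat\theta}^{(r)}-f^{(r)}\|^2\le C\min_{\theta\in\Theta}\mathbb E\|\hat f_{\theta}^{(r)}-f^{(r)}\|^2$$
*whenever $|f|_r\le L$ and $n\ge n_0(L)$.*

*(c) We have $\Gamma_n(f)\asymp n^\gamma$, with constants depending on $f$, for every $f\in C^\infty[0,1]\setminus\Pi_q$ such that*
$$f^{(j)}(0)=f^{(j)}(1)=0,\qquad m\le j<2m.\tag{3.1}$$

**Theorem 2.** *Let Assumptions 1–4 hold with $r>m$, and use the joint search. If $q<2m+r$, or if $\rho$ is not a rational function, there are $f\in C^q[0,1]$ and $c>0$ such that for large $n$*
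$$\Gamma_n(f)\ge c\,n^{\gamma'},\qquad \gamma'=(q-r)\left(\frac1{q-m}-\frac2{2q+1}\right)>0 .$$

Together the two theorems give the following.

**Corollary.** *Under Assumptions 1, 3 and 4, the joint search has $\Gamma_n(f)=O(1)$ for every $f\in H^r$ and every design satisfying Assumption 2 if and only if $r\le\min(m,q-2m)$.*

### 3.3 Remarks

**Remark 1.** The threshold has a simple heuristic explanation. With a continuous uniform design and unlimited knots, the mean $g$ of the fit solves $(-1)^m\lambda g^{(2m)}=f-g$. If the oracle has small bias in the $r$th derivative, then $f$ is close to a function $g$ with $2m+r$ controlled derivatives. In estimating $f$ itself, the penalty can exploit only $2m$ derivatives, while a coarse spline can exploit $q$. So GCV is guaranteed a candidate as economical as the oracle's only when it tunes the knots and $q\ge2m+r$.

**Remark 2.** For the fixed-knot search, $\gamma>0$ whatever the spline order. The mechanism in that case is the saturation studied by Wahba and Wang (1990) and Lukas (1993). Theorem 1 establishes it for the data-driven estimator, and shows that no function in the Sobolev ball gives a ratio of larger order.

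**Remark 3.** When $r\le\min(m,q-2m)$, the proof also shows that the best unpenalized spline has derivative risk at most a constant times that of the best penalized spline. This is analogous to the comparison of ridge and principal component regression under prediction loss by Dhillon et al. (2013).

## 4. The Second-Order Penalty

Table 1 evaluates Theorem 1 for the most common penalty, $m=2$.

| Search | Spline | Worst ratio for $f'$ | Worst ratio for $f''$ |
|---|---|---|---|
| Fixed-knot | any $q\ge4$ | $n^{2/33}$ | $n^{20/117}$ |
| Joint | cubic | $n^{2/33}$ | $n^{20/117}$ |
| Joint | quartic | bounded | $n^{10/143}$ |
| Joint | quintic or higher | bounded | bounded |

*Table 1: Exact order of the worst ratio of naive risk to oracle risk when $m=2$.*

For cubic splines and $f$ as in Theorem 1(c), the naive risks for $f'$ and $f''$ have orders $n^{-2/3}$ and $n^{-4/9}$. These are Stone's rates for four derivatives. The oracle risks have the smaller orders $n^{-8/11}$ and $n^{-8/13}$. An estimator can therefore attain the optimal rate of a smoothness class while falling ever further behind its oracle.

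Antwi Boasiako and Staudenmayer (2022) observed the same naive rates, together with a gap to the oracle. Their simulation uses a difference penalty and a function that meets (3.1) only approximately, so Theorem 1 does not apply to it literally. The theorem does show that such a gap need not close as $n$ grows.

## 5. Conclusion

We have determined when a penalized spline tuned by GCV for the regression function is also tuned, up to a constant, for the derivatives of every function. With a second-order penalty, one quintic fit with jointly selected $K$ and $\lambda$ does this for both $f'$ and $f''$. Neither raising the order nor tuning the knots is enough alone.

We have not optimized the constants. The proofs use the integral penalty and a regular design, and we make no claim for difference penalties, random designs or $q<2m$. Theorem 2 also leaves open the particular designs with rational density, including the uniform one, when $r>m$ and $q\ge2m+r$.

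## Appendix

### A.1 Proof of Theorems

We first fix notation and collect standard facts. The lemmas are proved in Section A.2.

Let $\langle u,v\rangle_n=n^{-1}\sum_iu(x_i)v(x_i)$, with seminorm $\|\cdot\|_n$. We use the same notation for vectors. Put
$$a(u,v)=\int u^{(m)}v^{(m)},\qquad \|v\|_\lambda^2=\|v\|_n^2+\lambda|v|_m^2,\qquad \beta_x=(x^{2r+1}/n)^{1/2}.$$
For $\theta=(K,\lambda)$, let
$$k=\min(K,\lambda^{-1/(2m)}),\quad g=A_\theta f,\quad e=f-g,\quad D(\theta)=n\|e\|_n^2+k.$$
Let $\delta_N(f)=\min_{s\in\mathcal S_N}|f-s|_r$. The normal equations are
$$\langle z-A_\theta z,s\rangle_n=\lambda\,a(A_\theta z,s),\qquad s\in\mathcal S_K.\tag{A.1}$$

The Sobolev interpolation inequality states that
$$N^{-i}|v|_i\lesssim\|v\|+N^{-j}|v|_j,\qquad 0\le i\le j,\ N\ge1.\tag{A.2}$$
Integration by parts against $Q_n-Q$ gives
$$\Big|\langle u,v\rangle_n-\int\rho uv\Big|\lesssim n^{-1}\big(|u|_1\|v\|+\|u\|\,|v|_1\big).\tag{A.3}$$
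Take $u=v$ and apply (A.2) with $N$ a small multiple of $n$. For $j\ge1$ this gives
$$\|v\|_n\lesssim\|v\|+n^{-j}|v|_j,\qquad \|v\|\lesssim\|v\|_n+n^{-j}|v|_j.\tag{A.4}$$

We use the inverse and direct inequalities for splines (Schumaker, 2007, Chapter 6). For $s\in\mathcal S_K$,
$$|s|_j\lesssim K^{j-i}|s|_i,\qquad 0\le i\le j\le q-1.\tag{A.5}$$
For $v\in H^j$ with $1\le j\le q$, there is $T_Kv\in\mathcal S_K$ with
$$|v-T_Kv|_i\lesssim K^{i-j}|v|_j,\qquad 0\le i\le\min(j,q-1).\tag{A.6}$$
By (A.4) and (A.5), $\|s\|_n\asymp\|s\|$ on $\mathcal S_K$, uniformly in $K\le K_n$. In particular all fits are well defined for large $n$.

Let $M$ be symmetric with $0\le M\le I$, and let $b\in\mathbb R^n$, $0<\eta<1$ and $t\ge0$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the sub-Gaussian tail bound give
$$\begin{aligned}\Pr\{|\varepsilon^TM\varepsilon-\sigma^2\operatorname{tr}M|>\eta\operatorname{tr}M+t\}&\le2e^{-c\eta t},\\ \Pr\{|\varepsilon^Tb|>\eta\, b^Tb+t\}&\le2e^{-c\eta t}.\end{aligned}\tag{A.7}$$
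We call $\xi\ge0$ a *remainder* if $\Pr(\xi>t)\le C\exp(-ct)$ with $C,c$ free of $n$ and $f$. A sum of finitely many remainders is again denoted by $\xi$.

#### Proof of Theorem 1

The upper bound takes three steps. We attach a dimension $N$ to the oracle, show that GCV has a good candidate of that dimension, and transfer the result to the derivative. Step 4 gives the lower bound.

*Step 1: the dimension $N$.* Let $|f|_r\le L$ and let $\theta=(K,\lambda)$ attain $R_n^*(f)$. Put $\kappa=\max\{k,(n|e|_r^2)^{1/(2r+1)}\}$. By Lemma 3(c),
$$|e|_r\le\beta_\kappa,\qquad \beta_\kappa^2\asymp R_n^*(f).$$

Every fit reproduces $\Pi_r$, and $f$ is within $L$ of its Taylor polynomial in $\Pi_r$ in the supremum norm. Hence $\|f-A_{K_n,1}f\|_n\le L$. Lemma 7 with $N=1$ and Lemma 3 then give $R_n^*(f)\lesssim1+L^2$. Thus $\kappa=O(n^{1/(2r+1)})$, uniformly over $|f|_r\le L$.

Define
$$l=p-2m,\qquad k_*=n^{1/(4m+2r+1)},\qquad \omega=n^{1/(2p+1)}/k_*,\qquad N=\lceil\kappa\omega\rceil.$$
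Then $0\le l\le\min(r,q-2m)$ and
$$\omega\ge1,\qquad \omega^{2r+1}=n^\gamma,\qquad \omega^{p+1/2}=k_*^{r-l},\qquad \beta_{k_*}=k_*^{-2m}.$$
Since $p\ge2m\ge2r$, we have $\omega\le n^{2r/\{(4r+1)(6r+1)\}}$. Also
$$\frac1{2r+1}+\frac{2r}{(4r+1)(6r+1)}<\frac1{r+1}.$$
So $N^{r+1}\le n$ and $2N\le K_n$ for $n\ge n_0(L)$.

*Step 2: a good candidate.* We claim that for some integer $N'\in[N,2N)$,
$$\delta_{N'}(f)\lesssim\beta_N\qquad\text{and}\qquad\min_\Theta D\lesssim N.\tag{A.8}$$

If $K\le N$, take $N'$ to be a multiple of $K$. Then $\delta_{N'}(f)\le|e|_r\le\beta_N$.

Suppose instead that $K>N$, so that $\lambda=k^{-2m}$. We first show that
$$\lambda^{-1}\|e\|_{H^l}\lesssim\kappa^{p-r}k_*^{r-l}\beta_\kappa.\tag{A.9}$$
If $l=r$ or $k\le k_*$, this follows from Lemma 6(a), because $\lambda^{-1}=k^{p-r}k^{r-l}$. Otherwise apply Lemma 6(b) with $J=k/k_*$. As $\lambda J^{2m}=\beta_{k_*}\le\beta_\kappa$, it gives $\|e\|_n\lesssim(1+L)J^{-r}\beta_\kappa$. By (A.4) and (A.2), $\|e\|_{H^l}\lesssim(1+L)J^{l-r}\beta_\kappa$, and (A.9) follows. This is the only place where $L$ enters a constant, and it does not arise when $l=r$.

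By (A.9), Lemma 6(a) and $\lambda^{-1}\le N^{2m}$,
$$\lambda^{-1}N^{r-2m}\Big(N^{-l}\|e\|_{H^l}+\frac Nn\|e\|_{H^1}\Big)\lesssim\Big(\omega^{r-p}k_*^{r-l}+\frac{N^{r+1}}n\Big)\beta_\kappa\lesssim\omega^{r+1/2}\beta_\kappa\le\beta_N.\tag{A.10}$$
Lemma 5(b) now gives $\delta_N(f)\le|e|_r+\delta_N(g)\lesssim\beta_N$, so we may take $N'=N$.

It remains to bound $\min_\Theta D$. For the joint search, let $s$ attain $\delta_{N'}(f)$. By (A.4) and (A.6),
$$\|f-A_{N',0}f\|_n\le\|(f-s)-T_{N'}(f-s)\|_n\lesssim N^{-r}\beta_N=(N/n)^{1/2}.$$
Hence $D(N',0)\lesssim N$.

For the fixed-knot search we have $K=K_n>N$ and $l=0$. Use Lemma 6(c) with $J=N$, then $\|e\|_n\lesssim\|e\|+n^{-1}|e|_1$, and then (A.10). This gives $\|f-A_{K,N^{-2m}}f\|_n\lesssim N^{-r}\beta_N$, so $D(K,N^{-2m})\lesssim N$. This proves (A.8).

*Step 3: the naive risk.* By Lemma 4 and (A.8), $D(\hat\theta)\lesssim N+\xi$. Lemma 7, applied at $\hat\theta$ with $N'$, and Lemma 3(a,b) give
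$$|f-A_{\hat\theta}f|_r^2+|A_{\hat\theta}\varepsilon|_r^2\lesssim(N+\xi)^{2r+1}/n.$$
The moments of $\xi$ are bounded and $N\ge1$. Therefore
$$\mathbb E|\hat f_{\hat\theta}-f|_r^2\lesssim\beta_N^2\lesssim\omega^{2r+1}\beta_\kappa^2\asymp n^\gamma R_n^*(f).$$
This proves (b) and the upper bounds in (a) and (c).

*Step 4: the lower bound.* Let $f$ be as in (c), and let constants depend on $f$. Put $h=(-1)^mf^{(2m)}/\rho$. By (3.1), $a(f,v)=\int\rho hv$ for all $v\in H^m$.

Take $K=K_n$ and $\lambda=k^{-2m}$ with $1\le k\le n^{1/(4m+1)}$. With $P_K$ as in Lemma 1, Lemma 9 gives
$$e=(f-P_Kf)-d+\lambda A_\theta h,\qquad \|d\|_\lambda\lesssim1/n.$$
Here $\|f-P_Kf\|_{H^m}\lesssim K^{m-q}\le1/n\le\lambda$, and $\|d\|_{H^m}\lesssim k^m/n\le\lambda$ by Lemma 3(a). Comparing $A_\theta h$ with $P_Kh$ in the penalized criterion gives $|A_\theta h|_m\lesssim1$, and also $\|A_\theta h\|_n\le\|h\|_n$. Thus $\|e\|_{H^m}\lesssim\lambda$.

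The choice $k=k_*$ shows that $R_n^*(f)\lesssim\beta_{k_*}^2$. The choice $k=n^{1/(4m+1)}$ shows that $\min_\Theta D\lesssim n^{1/(4m+1)}$. So Lemma 8 applies to both searches, and with $N_0$ as defined there,
$$\Gamma_n(f)\gtrsim(N_0/k_*)^{2r+1}.$$
The right side equals $n^\gamma$, except for the joint search with $q>2m+r$. In that case (A.6) and Lemmas 3 and 7 at $\theta=(\lceil N_0\rceil,0)$ give $R_n^*(f)\lesssim\beta_{N_0}^2$, so $\Gamma_n(f)\gtrsim1=n^\gamma$. This proves (c). Scaling $f$ so that $|f|_r\le L$ completes (a). ∎

#### Proof of Theorem 2

Let $h$ be the orthogonal polynomial of degree $r-1\ge m$ for the weight $\rho$. Then $\rho h\perp\Pi_m$. The construction in the proof of Lemma 1 gives $w$ with $w^{(2m)}=(-1)^m\rho h$ and $a(w,v)=\int\rho hv$ for all $v\in H^m$. Put $f=w+h$.

If $f\in\Pi_q$, then $\rho h\in\Pi_{q-2m}$, so $\rho$ is rational. Since $\rho h$ is nonzero and has $r-1$ zeros, we would also have $q\ge2m+r$. Our hypothesis excludes this. So $f\notin\Pi_q$, and by Lemma 8 the naive risk is $\gtrsim n^{-2(q-r)/(2q+1)}$.

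Now take $\lambda=1$ and $K=\lceil n^{1/(2q-2m)}\rceil$. By Lemma 9, $e=h+(w-P_Kw)-d$ with $|d|_m\lesssim K^{-q}+1/n$. As $h^{(r)}=0$, Lemma 1(c) and (A.5) give
$$|e|_r\lesssim K^{r-q}+K^{r-m}/n.$$
By (A.5) and Lemma 3(b), $\mathbb E|A_\theta\varepsilon|_r^2\lesssim K^{2(r-m)}/n$. Hence $R_n^*(f)\lesssim n^{-(q-r)/(q-m)}$, and the result follows. ∎

### A.2 Technical Lemmas

Unless stated otherwise, $K\le K_n$ and $0\le\lambda\le1$. The first lemma is the Aubin–Nitsche duality argument of finite element theory, including its negative-norm form (Brenner and Scott, 2008, Chapter 5).

**Lemma 1.** *For $v\in H^m$, define $P_Kv\in\mathcal S_K$ by requiring that $u=v-P_Kv$ satisfy $a(u,s)=0$ for all $s\in\mathcal S_K$, and $u\perp\Pi_m$ in $L_2$. Then $|u|_m\le|v|_m$, $|P_Kv|_m\le|v|_m$, and:*

*(a) $|u|_i\lesssim K^{i-m}|u|_m$ for $0\le i\le m$, and $\|u\|_n\lesssim K^{-m}|u|_m$;*

*(b) $|\int hu|\lesssim K^{-m-l}\|h\|_{H^l}|u|_m$ for $h\in H^l$ and $0\le l\le q-2m$;*

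*(c) if $v\in H^q$, then $|u|_i\lesssim K^{i-q}|v|_q$ for $0\le i<q$, and $\|u\|_n\lesssim K^{-q}|v|_q$.*

#### Proof of Lemma 1

The first two bounds follow from orthogonality. In (b) we may subtract from $h$ its projection on $\Pi_m$, so assume $h\perp\Pi_m$. Let $w$ be $(-1)^m$ times the $2m$-fold integral of $h$ from $0$. Then $w^{(m)},\dots,w^{(2m-1)}$ vanish at both endpoints, so $a(w,\phi)=\int h\phi$ for all $\phi\in H^m$. As $2m+l\le q$, (A.6) gives
$$\Big|\int hu\Big|=|a(w-T_Kw,u)|\lesssim K^{-m-l}|h|_l\,|u|_m.$$

Taking $h=u$ and $l=0$ proves (a) for $i=0$. The rest of (a) follows from (A.2) and (A.4).

For (c), use $|u|_m\le|v-T_Kv|_m\lesssim K^{m-q}|v|_q$ together with (a). When $i>m$, also apply (A.5) to $T_Kv-P_Kv$. ∎

**Lemma 2.** *If $s_1\in\mathcal S_{M_1}$, $s_2\in\mathcal S_{M_2}$ and $M_1,M_2\le M$, then $|s_1-s_2|_r\lesssim M^r\|s_1-s_2\|$.*

#### Proof of Lemma 2

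Replace $M_1$ and $M_2$ by multiples in $[M,2M)$. The difference $s_1-s_2$ is a spline on the merged knots $(t_j)$, with simple interior knots and $q$-fold end knots. Among any three distinct knots, two come from the same grid. The two end intervals have length at least $1/(2M)$. So every B-spline of order $2\le\ell\le q$ on these knots has support of length $\asymp1/M$.

B-spline stability states that
$$\Big\|\sum_j\alpha_jB_{j,\ell}\Big\|^2\asymp\sum_j\alpha_j^2(t_{j+\ell}-t_j),$$
with constants depending only on $\ell$ (DeVore and Lorentz, 1993, Chapter 5). The derivative of this spline has coefficients $(\ell-1)(\alpha_j-\alpha_{j-1})/(t_{j+\ell-1}-t_j)$ in the basis of order $\ell-1$. Since $q-r\ge2$, each of the $r$ differentiations multiplies the norm by at most $CM$. ∎

For the next lemma, put
$$Z_N=\sup\{n\langle\varepsilon,v\rangle_n^2:\ \|v\|^2+N^{-2}|v|_1^2\le1\}.$$

**Lemma 3.** *Uniformly in $\theta$:*

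*(a) $k^{-j}|s|_j\lesssim\|s\|_\lambda$ for $s\in\mathcal S_K$ and $0\le j\le m$.*

*(b) There is one remainder $\xi$ such that $Z_N\lesssim N+\xi$ for all $1\le N\le n$, and $n\|A_\theta\varepsilon\|_\lambda^2\lesssim k+\xi$ for all $\theta$. Also $\operatorname{tr}A_\theta\lesssim k$.*

*(c) $\operatorname{tr}A_\theta\asymp\operatorname{tr}A_\theta^2\asymp k$. If $r\le m$, then $\mathbb E|A_\theta\varepsilon|_r^2\asymp\beta_k^2$.*

*Parts (a) and (b) also hold for the smoothing spline, written $K=\infty$ with $\mathcal S_\infty=H^m$, when $k=\lambda^{-1/(2m)}\le K_n$.*

#### Proof of Lemma 3

(a) If $k=K$, use (A.5) and $\|s\|\asymp\|s\|_n$. Otherwise $\lambda=k^{-2m}$, and we use (A.4) and (A.2).

(b) Let $(\psi_j)_{j\ge0}$ be the cosine basis. Then
$$Z_N=\sum_{j\ge0}\frac{n\langle\varepsilon,\psi_j\rangle_n^2}{1+\pi^2j^2/N^2}.$$
This quadratic form has trace $\lesssim N$, because $|\psi_j|\le\sqrt2$. Its operator norm is $\lesssim1$ by (A.4). So (A.7) gives $\Pr(Z_N>CN+t)\le2\exp\{-c(N+t)\}$. A union bound over integers $N$, and the monotonicity of $Z_N$, give the first claim.

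For $u=A_\theta\varepsilon$, (A.1) and (a) give
$$\|u\|_\lambda^2=\langle\varepsilon,u\rangle_n\lesssim(Z_k/n)^{1/2}\|u\|_\lambda.$$
This is the second claim. The third follows from $\sigma^2\operatorname{tr}A_\theta=n\,\mathbb E\|u\|_\lambda^2$.

(c) The upper bounds follow from (a) and (b). Choose a basis $(\phi_j)$ of $\mathcal S_K$ that is orthonormal for $\langle\cdot,\cdot\rangle_n$ and diagonalizes $a$, with $\nu_j=a(\phi_j,\phi_j)$ nondecreasing. The nonzero eigenvalues of $A_\theta$ are $(1+\lambda\nu_j)^{-1}$.

Let $b=\lfloor K/k\rfloor/K\in[1/(2k),1/k]$. The splines with interior knots $b,2b,\dots,(\lfloor1/b\rfloor-1)b$ form a subspace of $\mathcal S_K$ of dimension $d_0\asymp k$, with $d_0\ge q$. On this subspace, Markov's inequality on each interval gives $|s|_m\lesssim k^m\|s\|_n$. By the min–max principle, $\lambda\nu_j\lesssim1$ for $j\le d_0$. Hence $\operatorname{tr}A_\theta^2\gtrsim k$ and
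$$\mathbb E|A_\theta\varepsilon|_r^2=\frac{\sigma^2}n\sum_j\frac{|\phi_j|_r^2}{(1+\lambda\nu_j)^2}\gtrsim\frac1n\sum_{j\le d_0}|\phi_j|_r^2.$$

For $r\le m$, let $M=\lfloor d_0/(2r)\rfloor\ge1$. In the span of $\phi_1,\dots,\phi_{d_0}$, consider the functions orthogonal to $\Pi_r$ on each of $M$ equal intervals. They form a subspace of dimension at least $d_0/2$, on which Poincaré's inequality gives $|v|_r\gtrsim M^r\|v\|_n$. The last sum is the trace of $|\cdot|_r^2$ on the span, so it is $\gtrsim k^{2r+1}$. ∎

The next lemma is a prediction oracle inequality of the kind proved by Li (1986) and Kneip (1994). For a fixed $K$ we use the standard reduction of ordered smoothers to projections. A comparison with the smoothing spline then avoids paying $\log K_n$ for the search over knots.

**Lemma 4.** *For either search and every $f$, there is a remainder $\xi$ with $D(\hat\theta)\lesssim\min_\Theta D+\xi$.*

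#### Proof of Lemma 4

Let $W(\theta)=n\|y-A_\theta y\|_n^2-\varepsilon^T\varepsilon$ and $X=W-\mathbb EW$. Fix $0<\eta<1$. We show that
$$|X(\theta)|\le C\eta D(\theta)+\xi\qquad\text{for all }\theta,\tag{A.11}$$
where the remainder may depend on $\eta$ but $C$ does not.

*One value of $K$, possibly $\infty$.* The matrices $A_{K,\lambda}$ share their eigenvectors and the ordering of their eigenvalues. Let $U_j$ project on the first $j$ eigenvectors, $0\le j\le n$. Then $2A_\theta-A_\theta^2=\sum_jw_jU_j$ with $w_j\ge0$ and $\sum_jw_j=1$. Hence $X=\sum_jw_jX_j$, where
$$X_j=2\varepsilon^T(I-U_j)f-(\varepsilon^TU_j\varepsilon-\sigma^2j).$$
By (A.7),
$$\Pr\big[|X_j|>\eta\{f^T(I-U_j)f+j\}+t\big]\le4\exp\{-c\eta(\eta j+t)\},$$
which is summable in $j$. Moreover $\sum_jw_jf^T(I-U_j)f=n\|e\|_n^2$ and $\sum_jjw_j\le2\operatorname{tr}A_\theta\lesssim k$. Therefore, for all $\lambda$ allowed in Lemma 3,
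$$|X(K,\lambda)|\le C\eta D(K,\lambda)+\xi_K,\tag{A.12}$$
where the $\xi_K$ are remainders uniformly in $K$.

*The case $K\le k/\eta^2$.* By a union bound, $\xi'=\max_{K\le K_n}(\xi_K-\eta^3K)_+$ is a remainder. Since $\xi_K\le\eta k+\xi'$ in this case, (A.11) follows.

*The case $K>N:=k/\eta^2$.* Here $\lambda=k^{-2m}$. Put
$$z=y-A_\theta y=\varepsilon+e-A_\theta\varepsilon,\qquad d=A_{\infty,\lambda}y-A_\theta y,\qquad u=d-P_Kd.$$
By (A.1) for $K=\infty$, every $v\in H^m$ satisfies
$$\langle d,v\rangle_n+\lambda a(d,v)=\langle z,v\rangle_n-\lambda a(A_\theta y,v).$$
The right side vanishes on $\mathcal S_K$, and $a(A_\theta y,u)=0$. Taking $v=d$ thus gives $\|d\|_\lambda^2=\langle z,u\rangle_n$. By Lemma 1(a),
$$\|u\|+N^{-1}|u|_1+\|u\|_n\lesssim N^{-m}|d|_m\le\eta^2\|d\|_\lambda.$$
With $D=D(\theta)$ and $\xi$ from Lemma 3, it follows that
$$n\|d\|_\lambda^2\lesssim\eta^4(Z_N+D+\xi)\lesssim\eta^2(D+\xi).$$
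Lemma 3 also gives $n\langle z,d\rangle_n^2\lesssim(D+\xi)\|d\|_\lambda^2$. Hence
$$|W(\theta)-W(\infty,\lambda)|=n\big|2\langle z,d\rangle_n-\|d\|_n^2\big|\lesssim\eta(D+\xi).$$
Since $\mathbb E\xi\lesssim1\le D$, the same bound holds for $|X(\theta)-X(\infty,\lambda)|$. Also $n\|\mathbb Ed\|_n^2\lesssim D$, so $D(\infty,\lambda)\lesssim D$. Now (A.12) with $K=\infty$ gives (A.11).

*The GCV score.* Let $\tau=\operatorname{tr}A_\theta/n$, which tends to zero uniformly. Direct expansion gives
$$\begin{aligned}(1-\tau)^2\{n\,\mathrm{GCV}(\theta)-\varepsilon^T\varepsilon\}={}&n\|e\|_n^2+\sigma^2\operatorname{tr}A_\theta^2\\&+X(\theta)+(2\tau-\tau^2)(\varepsilon^T\varepsilon-n\sigma^2)-\sigma^2\tau\operatorname{tr}A_\theta.\end{aligned}$$
The first line on the right is $\asymp D(\theta)$ by Lemma 3(c). By (A.7), $|\varepsilon^T\varepsilon-n\sigma^2|\le\eta n+\xi$. With (A.11), the second line is at most $C\eta D(\theta)+C\xi$ in absolute value for large $n$. For a small fixed $\eta$ we obtain
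$$cD(\theta)-C\xi\le n\,\mathrm{GCV}(\theta)-\varepsilon^T\varepsilon\le CD(\theta)+C\xi$$
for all $\theta$. Comparing $\hat\theta$ with a minimizer of $D$ finishes the proof. ∎

The threshold $q\ge2m+r$ enters through the next lemma, where it permits $l=r$.

**Lemma 5.** *Let $f\in H^r$, $\lambda>0$, let $N\le K$ be a positive integer, and put $u=g-P_Ng$. For $0\le i\le m$:*

*(a) $|u|_i\lesssim\lambda^{-1}N^{i-2m}\|e\|_n$;*

*(b) $|u|_i\lesssim\lambda^{-1}N^{i-2m}\{N^{-l}\|e\|_{H^l}+(N/n)\|e\|_{H^1}\}$ for $0\le l\le\min(r,q-2m)$.*

#### Proof of Lemma 5

By orthogonality and (A.1),
$$\lambda|u|_m^2=\lambda a(g,u)=\lambda a(g,P_Ku)=\langle e,P_Ku\rangle_n.$$
Write $P_Ku=(g-P_Ng)-(u-P_Ku)$ and apply Lemma 1 to each term. As $K\ge N$,
$$\|P_Ku\|_n\lesssim N^{-m}|u|_m,\qquad \|P_Ku\|_{H^1}\lesssim N^{1-m}|u|_m,\qquad \Big|\int\rho e\,P_Ku\Big|\lesssim N^{-m-l}\|e\|_{H^l}|u|_m.$$
The first bound gives (a) for $i=m$. The other two, with (A.3), give (b) for $i=m$. Lemma 1(a) extends both to $i<m$. ∎

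**Lemma 6.** *Let $r\le m$, $f\in H^r$, $1\le J\le K$ and $\mu=J^{-2m}$. Then:*

*(a) $\|e\|_{H^r}\lesssim|e|_r$;*

*(b) $\|e\|_n\lesssim J^{-r}\{|e|_r+(\lambda/\mu)|f|_r\}$;*

*(c) $\|f-A_{K,\mu}f\|_n\lesssim J^{-r}|e|_r+(\mu/\lambda)\|e\|_n$ if $\lambda>0$.*

#### Proof of Lemma 6

(a) Let $e_0\in\Pi_r$ be the Taylor polynomial of $e$ at $0$. By (A.1), $\langle e,e_0\rangle_n=0$, so $\|e\|_n\le\|e-e_0\|_n\le|e|_r$. Now use (A.4) and (A.2).

For (b) and (c), put $G_\mu=I-A_{K,\mu}$. For $v\in H^r$,
$$\|G_\mu v\|_n^2\le\langle v,G_\mu v\rangle_n=\min_{s\in\mathcal S_K}\{\|v-s\|_n^2+\mu|s|_m^2\}\lesssim J^{-2r}|v|_r^2.\tag{A.13}$$
To see the last step, let $\tilde v=T_{\lceil J\rceil}v$. By (A.4)–(A.6), $\|v-\tilde v\|_n\lesssim J^{-r}|v|_r$ and $|\tilde v|_m\lesssim J^{m-r}|v|_r$. Then take $s=P_K\tilde v$ and use Lemma 1(a).

The eigenvalues of $G_\mu$ are $b_j(\mu)=\mu\nu_j/(1+\mu\nu_j)$. On the orthogonal complement of $\mathcal S_K$ in $\mathbb R^n$ we set $\nu_j=\infty$ and $b_j=1$.

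(b) If $\mu\nu_j\ge1$, then $1\le2b_j(\mu)$. Otherwise $b_j(\lambda)^2\le2(\lambda/\mu)^2b_j(\mu)$. Since $e=G_\lambda f$,
$$\|e\|_n^2\le2\langle e,G_\mu e\rangle_n+2(\lambda/\mu)^2\langle f,G_\mu f\rangle_n.$$
Apply (A.13) to both terms.

(c) We have $G_\mu f=G_\mu e+G_\mu A_\theta f$. Bound the first term by (A.13). For the second, use $b_j(\mu)\{1-b_j(\lambda)\}\le(\mu/\lambda)b_j(\lambda)$. ∎

**Lemma 7.** *Let $r\le m$ and $f\in H^r$. For every $\theta$ and every positive integer $N\le K_n$,*
$$|e|_r\lesssim\delta_N(f)+(N+k)^r\|e\|_n.$$

#### Proof of Lemma 7

Let $M=\max(N,\lceil k\rceil)\le K_n$. If $K\le M$, put $s_1=g$. Otherwise $\lambda\ge M^{-2m}$, and we put $s_1=P_Mg$ and use Lemma 5(a). In both cases
$$M^r\|g-s_1\|+|g-s_1|_r\lesssim M^r\|e\|_n.$$

Let $s$ attain $\delta_N(f)$, let $M'\in[M,2M)$ be a multiple of $N$, and put $s_2=s+T_{M'}(f-s)\in\mathcal S_{M'}$. By (A.6),
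$$M^r\|f-s_2\|+|f-s_2|_r\lesssim\delta_N(f).$$

Write $e=(f-s_2)+(s_2-s_1)+(s_1-g)$ and apply Lemma 2 to the middle term. This gives
$$|e|_r\lesssim\delta_N(f)+M^r\|e\|_n+M^r\|e\|.$$
By (A.4), $M^r\|e\|\lesssim M^r\|e\|_n+(M/n)^r|e|_r$. The last term is absorbed on the left because $K_n=o(n)$. ∎

**Lemma 8.** *Let $f\in C^q[0,1]\setminus\Pi_q$ and $1\le r\le q-2$. Put $N_0=n^{1/(2p_0+1)}$, where $p_0=q$ for the joint search and $p_0=2m$ for the fixed-knot search. In the latter case assume $\min_\Theta D\lesssim N_0$. Then, with constants depending on $f$,*
$$\mathbb E|\hat f_{\hat\theta}-f|_r^2\gtrsim\beta_{N_0}^2.$$

#### Proof of Lemma 8

For the joint search, $D(\lceil N_0\rceil,0)\lesssim N_0$ by (A.4) and (A.6). We work on the event that the remainders of Lemmas 3 and 4 are at most $\log n$, whose probability tends to one. Let $K,\lambda,k,g,e$ refer to $\hat\theta$. Then $D(\hat\theta)\lesssim N_0$, so $k\lesssim N_0$ and $\|e\|_n\lesssim N_0^{-p_0}$.

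*First, $K\gtrsim N_0$.* On some fixed interval $|f^{(q)}|\ge c>0$. This interval contains $\gtrsim K$ disjoint knot-free intervals of length $(q+1)b$, where $b\asymp1/K$. On each of them, the $q$th differences of $e$ with step $b$ equal those of $f$, and have size at least $cb^q$. Integrating and summing gives $\|e\|\gtrsim K^{-q}$. By (A.5) and (A.6),
$$|e|_1\le|f-T_Kf|_1+|T_Kf-g|_1\lesssim K^{1-q}+K\|e\|\lesssim K\|e\|.$$
As $K=o(n)$, (A.4) gives $K^{-q}\lesssim\|e\|\lesssim\|e\|_n$. Thus $K\gtrsim N_0$ for the joint search. For the fixed-knot search, $K=K_n\ge N_0$.

*Next, $k\gtrsim N_0$.* Since $f^{(2m)}\not\equiv0$, there is $\phi\in C_c^\infty(0,1)$ with $a(f,\phi)=1$. Then
$$a(g,\phi)=1-(-1)^m\int e\,\phi^{(2m)}\ge1/2$$
for large $n$. By (A.1),
$$\lambda/2\le\lambda a(g,P_K\phi)=\langle e,P_K\phi\rangle_n\lesssim N_0^{-p_0}\le N_0^{-2m}.$$
Hence $k\asymp N_0$.

*Finally, the error is correlated with the noise.* Let
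$$Y(\theta)=n\langle\varepsilon,\hat f_\theta-f\rangle_n=\varepsilon^TA_\theta\varepsilon-\varepsilon^T(I-A_\theta)f.$$
Apply (A.7) with $t=\log^2n$ to every number of knots and every smoothing parameter on a grid of mesh $n^{-2m-2}$. By (A.5), $\nu_j\lesssim n^{2m}$, so every $A_\theta$ is within $O(n^{-2})$ of a grid matrix in operator norm. For fixed $\eta$ it follows that, with probability tending to one,
$$Y(\theta)\ge\sigma^2\operatorname{tr}A_\theta-C\eta D(\theta)-3\log^2n\qquad\text{for all }\theta.$$
With $\eta$ small, this gives $Y(\hat\theta)\gtrsim N_0$.

Put $v=\hat f_{\hat\theta}-f=A_{\hat\theta}\varepsilon-e$. By Lemma 3 and the bound on $\|e\|$, we have $n\|v\|^2\lesssim N_0$. For $M=c_0N_0$ with $c_0>0$ fixed, Lemma 3(b) and (A.2) give
$$N_0\lesssim Y(\hat\theta)\lesssim(nM)^{1/2}(\|v\|+M^{-r}|v|_r)\lesssim c_0^{1/2}N_0+n^{1/2}M^{1/2-r}|v|_r.$$
The constants do not depend on $c_0$. Taking $c_0$ small shows that $|v|_r\gtrsim\beta_{N_0}$ with probability tending to one. ∎

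**Lemma 9.** *Let $w,h\in H^q$ satisfy $a(w,v)=\int\rho hv$ for all $v\in H^m$. Then $d=A_\theta(w+\lambda h)-P_Kw$ satisfies $\|d\|_\lambda\lesssim K^{-q}+1/n$, with a constant depending on $w$ and $h$.*

#### Proof of Lemma 9

By (A.1) and the definition of $P_K$,
$$\|d\|_\lambda^2=\langle w-P_Kw,d\rangle_n+\lambda\Big(\langle h,d\rangle_n-\int\rho hd\Big).$$
By Lemma 1(c), (A.3) and Lemma 3(a), the right side is $\lesssim(K^{-q}+\lambda k/n)\|d\|_\lambda$. Since $\lambda k\le1$, the claim follows. ∎
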